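\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\col}{Col}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Analysis of Online Distributed\\ Estimation of Principal Eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online distributed principal components analysis (PCA) estimates an eigenspace by averaging projection matrices, first across nodes and then across time. Tarzanagh, Faradonbeh and Michailidis bounded its statistical error in terms of the sample size, the effective rank and the eigengap. We prove their theorem from first principles, through three short lemmas. The deepest input of the earlier proof, a dimension-free bound for the sample covariance matrix, is obtained here by computing one Gaussian moment in two orders. No concentration theorem, net, chaining or entropy argument is used. The earlier proof relies on two conditions that its printed statement omits, and we show by examples that neither can be dropped.
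\end{abstract}

\section{Introduction}\label{sec:intro}

PCA summarizes data by the leading $K$ eigenvectors of their covariance matrix. When the data are held by many nodes, each node can report its own principal eigenspace, and a center can average the corresponding projections. Fan, Wang, Wang and Zhu~\cite{fan} analyzed this method. Tarzanagh, Faradonbeh and Michailidis~\cite{tfm} extended it to streaming data by adding a second average over time. Their main theorem states that with $T$ batches, $m$ nodes, and $n$ samples per node and batch, the statistical error is of order $\kappa\sqrt{Kr/(Tmn)}$. Here $\kappa$ is a condition number and $r$ is the effective rank.

The proof in~\cite{tfm} quotes three results: the variance bound of~\cite[Theorem~1]{fan}, a concentration inequality for sums of random vectors~\cite[Lemma~4]{fan}, and a Davis--Kahan theorem~\cite{yws}. The first rests on the covariance bound of Koltchinskii and Lounici~\cite{kl}, whose proof uses generic chaining and the majorizing measure theorem. The simplest earlier proof of such a bound for sub-Gaussian data that we know is due to Zhivotovskiy~\cite{zh}. It combines entropy duality, a PAC-Bayesian inequality, and a divergence calculation for truncated Gaussian measures.

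In contrast, the proof below uses only moments, and quotes none of these results. We evaluate the covariance error on two independent Gaussian vectors and take an even power. Integrating the Gaussian vectors first bounds the operator norm, while integrating the data first leaves an average of scalars. Moreover, the estimate for that average also handles the averages over nodes and over time. Hence, one perturbation lemma and one averaging lemma serve at all three levels of the algorithm.

The level-by-level outline is that of~\cite{fan,tfm}, and the statements of our lemmas are essentially known. Lemma~\ref{lem:round} follows the curvature argument of Vu and Lei~\cite[Lemma~4.2 and Corollary~4.1]{vl}, and Lemma~\ref{lem:avg} follows the classical proof of Khintchine's inequality. Inequality~\eqref{eq:lower} is the matrix case of a lemma of Dartois and McKenna~\cite[Lemma~2.2]{dm}, who derive dimension-dependent bounds for random tensors from it; see also Barvinok~\cite{bar} and Lata{\l}a~\cite{lat}. Testing the covariance error on a pair of random vectors appears in~\cite{zh}. Our contribution is the observation that~\eqref{eq:lower} yields the effective rank directly, the resulting proof of the theorem, and the examples on its assumptions.

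Section~\ref{sec:2} fixes the model, and Section~\ref{sec:3} recalls the algorithm and proves the perturbation lemma. The theorem is proved in Section~\ref{sec:4}. Section~\ref{sec:5}, on which the proof does not depend, contains the examples.

\section{Problem Formulation}\label{sec:2}

Let $X\in\R^d$ be a centered random vector whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix $K<d$, assume that $\delta:=\lambda_K-\lambda_{K+1}>0$, and put $\kappa:=\lambda_1/\delta$ and $r:=\Tr(\Sigma)/\lambda_1\ge1$. The target is $\col(V_K)$, where $V_K$ holds $K$ leading orthonormal eigenvectors of $\Sigma$. At time $t\in[T]$, node $\ell\in[m]$ receives samples $X_i^{(\ell)}(t)$, $i\in[n]$. All samples are independent copies of $X$.

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. For matrices these are the Frobenius ones, and $\|\cdot\|_2$ is the operator norm. For a random scalar, vector or matrix $Z$, let
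\[
\|Z\|_{L^p}:=(\E|Z|^p)^{1/p},\qquad \|Z\|_{\psi_i}:=\sup_{p\ge1}p^{-1/i}\|Z\|_{L^p}.
\]
The notation $\lesssim$ hides only universal constants. The data are sub-Gaussian in the sense of~\cite[Definition~2.1]{fan}: for some $M$,
\begin{equation}\label{eq:sg}
\|u^\top X\|_{\psi_2}\le M\,(u^\top\Sigma u)^{1/2}\qquad\text{for all }u\in\R^d.
\end{equation}
This is the hypothesis of the theorem of~\cite{fan} that is invoked in~\cite{tfm}. There, $M$ is regarded as a constant; we keep it explicit.

\section{Algorithm}\label{sec:3}

For a symmetric matrix $A$, let $\gap(A):=\lambda_K(A)-\lambda_{K+1}(A)$, and let $\Pi(A)$ be the orthogonal projection onto $K$ leading eigenvectors. Ties are broken by a fixed measurable rule, which may use fresh randomness. In this notation, the algorithm \textsc{Odpca} of~\cite{tfm} computes
\begin{align*}
\text{at each node:}\quad&\widehat\Sigma^{(\ell)}(t)=\frac1n\sum_{i=1}^nX_i^{(\ell)}(t)X_i^{(\ell)}(t)^\top,&\widehat P^{(\ell)}(t)&=\Pi\big(\widehat\Sigma^{(\ell)}(t)\big);\\
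\text{for each batch:}\quad&\bar\Sigma(t)=\frac1m\sum_{\ell=1}^m\widehat P^{(\ell)}(t),&\bar P(t)&=\Pi\big(\bar\Sigma(t)\big);\\
\text{at the end:}\quad&\widetilde\Sigma(T)=\frac1T\sum_{t=1}^T\bar P(t),&\widetilde P(T)&=\Pi\big(\widetilde\Sigma(T)\big).
\end{align*}
It returns an orthonormal basis $\widetilde V_K(T)$ of the range of $\widetilde P(T)$. The matrices at any one level are i.i.d., so we drop the indices when only their law matters. Errors are measured by $\Delta(U,V):=|UU^\top-VV^\top|$.

Each level is an average followed by the map $\Pi$. The next lemma controls the latter.

\begin{lem}\label{lem:round}
For symmetric matrices $A$ and $B$,
\[
\gap(A)\,|\Pi(B)-\Pi(A)|\le2\min\big\{|B-A|,\ \sqrt{2K}\,\|B-A\|_2\big\}.
\]
\end{lem}

\begin{proof}
Put $P=\Pi(A)$, $Q=\Pi(B)$ and $\gamma=\gap(A)$. In any orthonormal basis, the diagonal entries of a rank-$K$ projection lie in $[0,1]$ and sum to $K$. Taking an eigenbasis of $B$, we see that $Q$ maximizes $\ip{B}{\cdot}$ among such projections. Likewise $P$ maximizes $\ip{A-\gamma P}{\cdot}$, because it also projects onto $K$ leading eigenvectors of $A-\gamma P$. Adding $\ip{B}{Q-P}\ge0$ and $\ip{A-\gamma P}{P-Q}\ge0$ gives
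\[
\ip{B-A}{Q-P}\ge\gamma\ip{P}{P-Q}=\tfrac{\gamma}{2}|Q-P|^2 .
\]
The left side is at most $|B-A|\,|Q-P|$. Since $Q-P$ has rank at most $2K$, it is also at most $\|B-A\|_2\sqrt{2K}\,|Q-P|$.
\end{proof}

\section{Theoretical Analysis}\label{sec:4}

As in~\cite{tfm}, we study $\Delta(\widetilde V_K(T),\widetilde W_K)$, where $\widetilde W_K$ holds $K$ leading orthonormal eigenvectors of $\E\widetilde\Sigma(T)=\E\bar P$. We begin with the estimate used for all three averages.

\begin{lem}\label{lem:avg}
Let $Z_1,\dots,Z_s$ be i.i.d.\ in a Euclidean space, with average $\bar Z$ and $\|Z_1\|_{\psi_1}\le\sigma$. Then, for all $p\ge1$,
\[
\|\bar Z-\E Z_1\|_{L^p}\lesssim\sigma\big(\sqrt{p/s}+p/s\big).
\]
In particular, $\|\bar Z-\E Z_1\|_{\psi_1}\lesssim\sigma/\sqrt s$.
\end{lem}

\begin{proof}
Rounding $p$ up, we may assume that $p=2k$ is an even integer. Let $Y_i=Z_i-Z_i'$, where the $Z_i'$ are independent copies. By Jensen's inequality, $s\|\bar Z-\E Z_1\|_{L^p}\le\|\sum_iY_i\|_{L^p}$. The $Y_i$ are symmetric, and $\E|Y_i|^j\le(2\sigma j)^j\le(2e\sigma)^jj!$. Expand
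\[
\Big|\sum_iY_i\Big|^{p}=\sum_{i_1,\dots,i_p}\ip{Y_{i_1}}{Y_{i_2}}\cdots\ip{Y_{i_{p-1}}}{Y_{i_p}}.
\]
A term in which some index occurs an odd number of times has mean zero. Given $k_1+\dots+k_s=k$, there are $p!/\prod_i(2k_i)!$ terms in which each $i$ occurs $2k_i$ times, and each has mean at most $\prod_i\E|Y_i|^{2k_i}\le(2e\sigma)^p\prod_i(2k_i)!$. Counting the tuples $(k_1,\dots,k_s)$, we get
\[
\E\Big|\sum_iY_i\Big|^{p}\le(2e\sigma)^p\,p!\binom{s+k-1}{k}\le(2e\sigma)^p\,p^k(s+p)^k .
\]
Take $p$-th roots and divide by $s$.
\end{proof}

Next, we bound the covariance error at one node. This is the step that replaces~\cite{kl,zh}.

\begin{lem}\label{lem:cov}
If $n\ge r$, then $\big\|\,\|\widehat\Sigma-\Sigma\|_2\big\|_{\psi_1}\lesssim M^2\lambda_1\sqrt{r/n}$.
\end{lem}

\begin{proof}
Rescale so that $\lambda_1=1$, and put $A=\widehat\Sigma-\Sigma$. Let $g,h$ be standard Gaussian vectors, independent of each other and of the data. For an even integer $p=2k$, let $\mu=1\cdot3\cdots(2k-1)\ge k!$ be the $p$-th moment of $N(0,1)$. We compute $\E(g^\top Ah)^p$ in two orders.

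First fix the data, and take a unit vector $v$ with $|Av|=\|A\|_2$. Then
\begin{equation}\label{eq:lower}
\E_{g,h}(g^\top Ah)^p=\mu\,\E_h|Ah|^p\ge\mu\,\E_h(v^\top Ah)^p=\mu^2\|A\|_2^p .
\end{equation}

Now fix $g$ and $h$. Then $g^\top Ah$ is the centered average of $n$ independent copies of $(g^\top X)(h^\top X)$. By Cauchy--Schwarz and~\eqref{eq:sg}, this product has $\psi_1$-norm at most $2M^2(g^\top\Sigma g)^{1/2}(h^\top\Sigma h)^{1/2}$. So Lemma~\ref{lem:avg} gives, for a universal constant $C$,
\begin{equation}\label{eq:upper}
\E_{\rm data}(g^\top Ah)^p\le b^p\,(g^\top\Sigma g)^k(h^\top\Sigma h)^k,\qquad b:=CM^2\big(\sqrt{p/n}+p/n\big).
\end{equation}
Since $x^k\le k!\,e^x$ for $x\ge0$, and $1-x/2\ge e^{-x}$ on $[0,1]$,
\begin{equation}\label{eq:chi}
\E(g^\top\Sigma g)^k\le4^kk!\;\E e^{g^\top\Sigma g/4}=4^kk!\prod_{j=1}^d(1-\lambda_j/2)^{-1/2}\le2^p\mu\,e^{r/2}.
\end{equation}
Combine \eqref{eq:lower}--\eqref{eq:chi} by Fubini's theorem. The factor $\mu^2$ cancels, leaving
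\[
\E\|A\|_2^p\le e^r(4b)^p .
\]
Finally, given $q\ge1$, choose an even integer $p\in[qr,2qr]$. Then $p\ge q$ and $e^{r/p}\le e$, so
\[
\big(\E\|A\|_2^q\big)^{1/q}\le4eb\lesssim M^2\big(\sqrt{qr/n}+qr/n\big)\le2qM^2\sqrt{r/n}.\qedhere
\]
\end{proof}

We can now prove the main result of~\cite{tfm}.

\begin{thm}\label{thm:main}
Suppose that $n\ge r$ and $\|\Omega^*-V_KV_K^\top\|_2<1/4$, where $\Omega^*:=\E\widehat P$. Put $\alpha:=M^2\kappa\sqrt{Kr/(mn)}$ and $\gamma:=\gap(\E\widetilde\Sigma(T))$. Then, for all $m$ and $T$,
\begin{equation}\label{eq:all}
\gamma\,\big\|\Delta(\widetilde V_K(T),\widetilde W_K)\big\|_{\psi_1}\lesssim\frac{\alpha}{\sqrt T}\qquad\text{and}\qquad1-\gamma\lesssim\alpha .
\end{equation}
In particular, once $mn$ is large enough that $\alpha$ is below a universal constant, $\gamma\ge1/2$ and
\begin{equation}\label{eq:main}
\big\|\Delta(\widetilde V_K(T),\widetilde W_K)\big\|_{\psi_1}\lesssim M^2\kappa\sqrt{\frac{Kr}{Tmn}}\qquad\text{for every }T\ge1.
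\end{equation}
\end{thm}

\begin{proof}
Let $Q_1,\dots,Q_s$ be i.i.d.\ random projections with average $\bar Q$, and let $R$ be a fixed rank-$K$ projection. Lemma~\ref{lem:round}, together with Lemma~\ref{lem:avg} for $Z_i=Q_i-R$, gives
\begin{equation}\label{eq:step}
\gap(\E Q_1)\,\|\Pi(\bar Q)-\Pi(\E Q_1)\|_{\psi_1}\lesssim\|Q_1-R\|_{\psi_1}/\sqrt s .
\end{equation}
Also, a perturbation moves each eigenvalue by at most its operator norm (Weyl's inequality), so
\begin{equation}\label{eq:weyl}
\gap(\E Q_1)\ge1-2\|\E Q_1-R\|_2 .
\end{equation}

At a node, Lemmas~\ref{lem:round} and~\ref{lem:cov} give $\|\widehat P-V_KV_K^\top\|_{\psi_1}\lesssim M^2\kappa\sqrt{Kr/n}=\alpha\sqrt m$.

For a batch, take $Q_\ell=\widehat P^{(\ell)}(t)$ and $R=V_KV_K^\top$. Then \eqref{eq:weyl} gives $\gap(\Omega^*)>1/2$, and \eqref{eq:step} gives $\|\bar P-\Pi(\Omega^*)\|_{\psi_1}\lesssim\alpha$.

At the end, take $Q_t=\bar P(t)$ and $R=\Pi(\Omega^*)$. Then \eqref{eq:step} gives the first bound in~\eqref{eq:all}. The second follows from~\eqref{eq:weyl}, because $\|\E\bar P-R\|_2\le\E|\bar P-R|\lesssim\alpha$.
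\end{proof}

The bound~\eqref{eq:main} is Theorem~1 of~\cite{tfm}, with the same norm and rate, under the conditions used in its proof. Two of these conditions are missing from the statement printed there. The requirement that $mn$ be sufficiently large is imposed inside that proof, in order to make $\alpha$ small, exactly as here. Condition~\eqref{eq:sg} enters through~\cite[Theorem~1]{fan}, although the formulation in~\cite{tfm} records only that $|X|$ has finite $\psi_2$-norm. We show next that the bound is false if either condition is dropped.

\section{Examples on the Assumptions}\label{sec:5}

In this section $\rho:=1-e^{-1/5}<1/5$, and the algorithm breaks ties uniformly at random within the tied eigenspace.

\paragraph{The condition on $mn$.}
We construct data satisfying~\eqref{eq:sg}, $n\ge r$ and $\|\Omega^*-V_KV_K^\top\|_2<1/4$, for which the error does not tend to zero as $T\to\infty$.

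Take $m=10$, and fix an even $L$ with $(1-\rho^{10})^L<\rho^{10}$. Split $\R^d$ into four orthogonal subspaces: the first three have orthonormal bases $\{e_j\}_{j<K}$, $\{c_j\}_{j\le L}$ and $\{a\}$, and the fourth, $\mathcal W$, has dimension $D$. Let $\xi\sim N(0,1)$, and let $w$ be a uniform unit vector in $\mathcal W$. Define $X$ as an independent random sign times
\[
\begin{cases}
\sqrt{6(K-1)/n}\;\xi\,e_j&\text{with probability }1/(3(K-1)),\text{ for each }j<K,\\
\sqrt3\,c_j&\text{with probability }1/(5n),\text{ for each }j\le L,\\
\sqrt{12/n}\;a+w&\text{with probability }1/3,\\
0&\text{otherwise.}
\end{cases}
\]
Below, $o(1)$ refers to $K\to\infty$, with $n$ growing fast enough in terms of $K$, and $D$ fast enough in terms of $n$. The law of $X$ is invariant under signed permutations of coordinates within each subspace. Hence $\Sigma$, $\Omega^*$ and $\E\bar P$ act as scalars on each of the four. For $n\Sigma$, the scalars are $2$, $3/5$, $4$ and $n/(3D)$. Thus $\col(V_K)$ is spanned by $a$ and the $e_j$, and $r=(1/12+o(1))n$. Condition~\eqref{eq:sg} holds with some finite $M$, since $\Sigma$ is invertible and $|X|$ is sub-Gaussian.

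At a node, $n\widehat\Sigma$ has three diagonal blocks, which with probability $1-o(1)$ are as follows.
\begin{itemize}
\item The $e$-block is diagonal, with distinct entries $2+o(1)$, by the law of large numbers.
\item The $c$-block is diagonal. Its $j$-th entry is at least $3$ if $c_j$ was drawn, and is $0$ otherwise. In the limit, the $c_j$ are drawn independently, each with probability $\rho$.
\item The block on $\R a\oplus\mathcal W$ comes from $(1/3+o(1))n$ samples. Up to signs, their Gram matrix is within $o(1)$ of $I+(12/n)\mathbf 1\mathbf 1^\top$ in operator norm. So one eigenvalue is $5+o(1)$, and the others are at most $1+o(1)$. The leading eigenvector is $u=\sqrt{4/5}\,a+\sqrt{1/5}\,w'+o(1)$, with $w'$ a uniform unit vector in $\mathcal W$.
\end{itemize}
Therefore, the node keeps $u$, every $c_j$ it drew, and all the $e_j$ except a uniformly random subset, one for each $c_j$ kept. The scalars of $\Omega^*$ tend to $1$, $\rho$, $4/5$ and $0$, so $\|\Omega^*-V_KV_K^\top\|_2\to1/5$.

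Now consider a batch. With probability $1-o(1)$, no $e_j$ is dropped by two nodes, so every $e_j$ is an eigenvector of $\bar\Sigma$ with eigenvalue at least $9/10$. Also, the ten vectors $w'$ are nearly orthogonal, so the last block of $\bar\Sigma$ has norm $4/5+1/50+o(1)<9/10$. If in addition some $c_j$ is kept by all ten nodes, then $K$ eigenvalues exceed this norm, and $\bar P$ vanishes on $\R a\oplus\mathcal W$. Further, $\bar P$ keeps any vector kept by all nodes, since $\Tr\bar\Sigma=K$, and annihilates any vector annihilated by all nodes, since $\bar\Sigma$ has rank at least $K$. Up to $o(1)$, the scalars of $\E\bar P$ thus satisfy
\[
\omega_e=1,\qquad\rho^{10}\le\omega_c\le1-(1-\rho)^{10},\qquad\omega_a,\,\omega_{\mathcal W}\le(1-\rho^{10})^L .
\]

Fix $K,n,D$ large enough that $\omega_e>\omega_c>\max\{\omega_a,\omega_{\mathcal W}\}$. Then any choice of $\col(\widetilde W_K)$ is spanned by the $e_j$ and one vector in the span of the $c_j$. Let $S$ be the signed permutation that turns each pair $(c_{2j-1},c_{2j})$ through a right angle. Then $\Delta(\widetilde W_K,S\widetilde W_K)=\sqrt2$, and by invariance $\widetilde V_K(T)$ has the same expected distance to both. The triangle inequality gives
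\[
\E\,\Delta(\widetilde V_K(T),\widetilde W_K)\ge1/\sqrt2\qquad\text{for every }T,
\]
whereas the right side of~\eqref{eq:main} tends to zero.

Requiring $\col(\widetilde W_K)$ to be unique would not restore the bound. Multiply the probability of $c_j$ by $\theta_j\in[0,1]$, moving the remaining mass to $0$. Then $\E\bar P$ stays diagonal, and its entries are polynomials in $\theta$. The polynomials at $c_i$ and $c_j$ differ for $i\ne j$: when $\theta_i=1$ and $\theta_j=0$, the first is at least $\rho^{10}-o(1)$ and the second is $o(1)$. Hence $\gamma>0$ for some $\theta$ arbitrarily close to $(1,\dots,1)$. By continuity, for each $T$ some such $\theta$ preserves the hypotheses and gives expected error at least $1/2$, with $M$, $\kappa$ and $r$ bounded independently of $T$.

\paragraph{The sub-Gaussian condition.}
A bound on $|X|$ cannot replace~\eqref{eq:sg}, even when $\kappa\sqrt{Kr/(mn)}$ is small. Take $K=m=T=1$, and fix an integer $k\ge2$. With probability $1/2$ each, let $X$ be $\pm\sqrt{(2k-1)/n}\;e_0$ or $\pm e_J$. Here $e_0,\dots,e_D$ are orthonormal, the sign is random, and $J$ is uniform on $[D]$. Let $n,D\to\infty$ with $D\,(n/(2D))^k/k!\to1/5$. Then $|X|^2\le1\le2\Tr\Sigma$, the leading eigenvector of $\Sigma$ is $e_0$, $\kappa\to1$, and $r/n\to1/(2k-1)$.

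The matrix $n\widehat\Sigma$ is diagonal. Its entry at $e_0$ tends to $k-1/2$ in probability, and its other entries count the draws of each $e_j$. By the Poisson limit in the birthday problem, some count reaches $k$ with probability tending to $\rho$. Up to an event of vanishing probability, the output is orthogonal to $e_0$ in that case, and equals $\pm e_0$ otherwise. Hence $\|\Omega^*-e_0e_0^\top\|_2\to\rho<1/4$, $\widetilde W_K=\pm e_0$, and
\[
\E\,\Delta(\widetilde V_K(T),\widetilde W_K)\to\sqrt2\,\rho,\qquad\text{while}\qquad\kappa\sqrt{\frac{Kr}{Tmn}}\to\frac1{\sqrt{2k-1}} .
\]
Since $k$ is arbitrary, no universal constant bounds the ratio.

\end{document}
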